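# On the statistical equivalence of grid sampling and its white noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bender and Thuan showed that the random measures which drive a controlled diffusion under a grid-sampled randomized policy have a white noise limit. They proposed the resulting grid-sampling limit SDE as a model for deriving learning algorithms. We ask whether the two models carry the same information about an unknown drift. Consider $K$ episodes with $n$ draws each, $d$-dimensional actions, a known and possibly controlled diffusion coefficient, and a drift of parabolic Hölder regularity $s\in(0,1]$. We prove that every episodic learning algorithm with Lipschitz policies can be transferred from either model to the other with total variation error $O(\sqrt K\,n^{-s/(d+2)})$, up to a logarithm if $d=1$. If the state dimension is at least $2s$, we give matching lower bounds for both Le Cam deficiencies. For Lipschitz drifts, and states and actions of dimension at least two, the models are asymptotically equivalent if and only if $n/K^{1+d/2}\to\infty$.

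**Keywords.** Asymptotic equivalence; Exploratory control; Le Cam deficiency; Quantile coupling; Reinforcement learning; White noise martingale measures.

## 1. Introduction

In reinforcement learning for stochastic differential equations (SDEs), an agent gathers information about unknown coefficients by drawing its actions at random. Wang et al. [WZZ20] describe the averaged effect of this randomization by the *exploratory SDE*, and Jia and Zhou [JZ22] design learning algorithms in continuous time which are discretized afterwards. Bender and Thuan [BT24a] let the draws take place on a time grid. They express the response of the system through random measures and prove that the Brownian part of these measures converges to white noise. They put forward the resulting *grid-sampling limit SDE* as a model in which learning algorithms can be derived.

Much is known about this limit as an approximation of the dynamics. Its well-posedness is treated in [BT24b]. Jia et al. [JOZ25] obtain weak convergence of order one for sampled policies with smooth coefficients, and strong convergence for uncontrolled volatility is proved in [CL25, JOZ25]. Kotlov [Ko26] characterizes the white noise dynamics by a joint approximation property.

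These results concern one fixed system, whereas a learner has to distinguish between many systems. This suggests the following question, which does not seem to have been considered.

> *Does an agent who observes the grid-sampling limit have the same information about the unknown drift as an agent who samples on a grid? If so, how fine must the grid be?*

Weak convergence does not settle the question. The limit agent tries all actions at every instant, the real agent makes finitely many draws, and the laws of their observations are mutually singular.

We give an answer in terms of Le Cam's comparison of experiments. Theorem 2.2 converts an episode of either model into an episode of the other, without knowledge of the drift. It allows for controlled volatility and for policies which depend on earlier episodes. Theorem 2.3 gives lower bounds in both directions. Together they identify the threshold
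$$n\asymp K^{(d+2)/(2s)}$$
for the number $n$ of draws per episode. Below this threshold, neither model can simulate the other. Moreover, choosing the draws adaptively does not allow the real agent to simulate the limit on a coarser grid. The cases in which our bounds do not match are listed in Subsection 2.5.

The closest results in statistics compare regression with a Gaussian white noise model, see Brown and Low [BL96] and, for random designs, Brown et al. [BCLZ02] and Reiß [Re08]. They require the smoothness to exceed half the dimension. Ergodic diffusions are treated in [DR07] and adaptive parametric experiments in [HP23]. Ray and Schmidt-Hieber [RS18] find matching bounds for deficiencies in density estimation. In our problem the limit is not a Gaussian shift. Its design is the trajectory of an SDE, which is driven by the observation noise and depends on the unknown drift. The equivalence holds for every positive smoothness, provided the grid is fine enough.

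Several tools are borrowed. We bound deficiencies by coupling likelihood ratios, as in Nussbaum [Nu96]. The dyadic quantile coupling goes back to Komlós, Major and Tusnády [KMT75], and was used for Le Cam distances in [BCLZ04] and for SDE approximation by Davie [Da14]. Lemma 3.1 adapts an argument of Ledoux, Nourdin and Peccati [LNP15]. Priors with independent random signs were used to prove non-equivalence by Brown and Zhang [BZ98].

The upper bound rests on an additional observation. Sums of Gaussian increments reveal very little about the number of their summands (Lemma 3.2), and this makes the coupling accurate to second order. For the lower bound, we use a pair of dual norms to distinguish concentrated information from spread-out information.

### Structure of this article

Section 2 introduces the two observation schemes and discusses the main results. Theorems 2.2 and 2.3 are proved in Sections 3 and 4. The appendices contain the proofs of an auxiliary estimate and of some extensions.

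### Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_q$ for the $\ell^q$-norm of a vector, and $\|\cdot\|_q$ for the $L^q$-norm of a random variable. The $\alpha$-Hölder seminorm is $[\,\cdot\,]_\alpha$, and $e_1$ is the first unit vector. For probability measures,
$$\mathrm{TV}(P,Q):=\sup_E|P(E)-Q(E)|,\qquad H(P,Q)^2:=\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2,$$
so that $\mathrm{TV}\le H$. The Wasserstein distance of order four is $\mathcal W_4$.

Constants $c,C>0$ may change from line to line. They depend only on the parameters $m,d,s,\Gamma$ fixed below. For martingale differences $\delta_k$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_k\delta_k\Big\|_4^2\le C\sum_k\|\delta_k\|_4^2.\tag{1.1}$$
We abbreviate Burkholder–Davis–Gundy by BDG and refer to [EM90] for martingale measures.

## 2. Motivation and discussion of the main results

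### 2.1. Controlled SDEs with unknown drift

We work without jumps on the time interval $[0,1]$. Fix $m,d\in\mathbb N$, $s\in(0,1]$, $\Gamma\ge1$ and $x_0\in\mathbb R^m$, and let $U:=[0,1]^d$. The regularity of functions of $z=(t,x,y)$ always refers to the parabolic distance
$$\operatorname{dist}(z,z'):=|t-t'|^{1/2}+|x-x'|+|y-y'|.$$
The model consists of the following objects.

- The known diffusion coefficient $a\colon[0,1]\times\mathbb R^m\times\mathbb R^d\to\mathbb R^{m\times m}$ is $\Gamma$-Lipschitz and invertible, with $|a|,|a^{-1}|\le\Gamma$.
- The unknown drift belongs to the class $\mathcal B_s$ of functions $b\colon[0,1]\times\mathbb R^m\times\mathbb R^d\to\mathbb R^m$ with $|b|\le1$ and $|b(z)-b(z')|\le\operatorname{dist}(z,z')^s$.
- The randomized policies belong to the class $\mathcal H$ of $\Gamma$-Lipschitz maps $\mathbf h\colon[0,1]\times\mathbb R^m\times U\to\mathbb R^d$, with the topology of locally uniform convergence.

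For any coefficient $F$, put $F_{\mathbf h}(t,x,u):=F(t,x,\mathbf h(t,x,u))$.

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $U$, and set $\xi^n_t:=\xi_i$ for $t\in((i-1)/n,i/n]$. The grid-sampling SDE and the grid-sampling limit SDE of [BT24a] are
$$\mathrm dX^n_t=b_{\mathbf h}(t,X^n_t,\xi^n_t)\,\mathrm dt+a_{\mathbf h}(t,X^n_t,\xi^n_t)\,\mathrm dB_t,\tag{2.1}$$
$$\mathrm dX_t=\int_Ub_{\mathbf h}(t,X_t,u)\,\mathrm du\,\mathrm dt+\int_Ua_{\mathbf h}(t,X_t,u)\,M(\mathrm dt,\mathrm du),\tag{2.2}$$
both started at $x_0$. Here $B$ is an $m$-dimensional Brownian motion independent of the draws, and $M$ is a vector of $m$ independent white noise martingale measures with intensity $\mathrm dt\,\mathrm du$. We call these *model $n$* and *model $\infty$*.

### 2.2. Random measure interpretation of the data

After an episode in model $n$, the agent knows $X^n$ and its own draws. The same information is contained in the random measure
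$$Z^n(t,E):=\int_0^t\mathbf 1_E(\xi^n_r)\,\mathrm dX^n_r,\qquad E\subseteq U,$$
which attributes every increment of the state to the current draw. Its counterpart in model $\infty$ is
$$Z(t,E):=\int_0^t\!\!\int_Eb_{\mathbf h}(r,X_r,u)\,\mathrm du\,\mathrm dr+\int_{(0,t]\times E}a_{\mathbf h}(r,X_r,u)\,M(\mathrm dr,\mathrm du).$$
We take $Z$ as the observation of the limit agent. Note that $X=x_0+Z(\cdot,U)$.

Since $a$ and $\mathbf h$ are known, the data can be normalized to
$$\mathrm dW^n_t:=a_{\mathbf h}^{-1}(t,X^n_t,\xi^n_t)\,\mathrm dX^n_t,\qquad W(\mathrm dt,\mathrm du):=a_{\mathbf h}^{-1}(t,X_t,u)\,Z(\mathrm dt,\mathrm du).$$
Conversely, the states are recovered from $(W^n,\xi^n)$ and from $W$ by solving driftless Lipschitz SDEs. We may therefore use the Polish sample spaces
$$\Omega^n:=C([0,1];\mathbb R^m)\times U^n,\qquad\Omega^\infty:=C([0,1];\mathbb R^m)^{\mathbb N},$$
where $W$ is recorded through an orthonormal basis of $L^2(U)$.

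For $b=0$, the data are $(B,\xi^n)$ and $M$. Their laws $P^n_0$ and $P^\infty_0$ do not depend on $a$ or $\mathbf h$. For general $b$, set $\theta:=(a^{-1}b)_{\mathbf h}$. This function is bounded and $s$-Hölder, uniformly in $b$ and $\mathbf h$. By Girsanov's theorem, (2.1) and (2.2) have weak solutions which are unique in law. The laws $P^n_{b,\mathbf h}$ and $P^\infty_{b,\mathbf h}$ of the data have densities $\Lambda^n$ and $\Lambda^\infty$ with respect to $P^n_0$ and $P_0^\infty$, where
$$\begin{aligned}
\log\Lambda^n&=\int_0^1\theta(t,X^n_t,\xi^n_t)^{\mathsf T}\mathrm dW^n_t-\frac12\int_0^1|\theta(t,X^n_t,\xi^n_t)|^2\,\mathrm dt,\\
\log\Lambda^\infty&=\int_0^1\!\!\int_U\theta(t,X_t,u)^{\mathsf T}W(\mathrm dt,\mathrm du)-\frac12\int_0^1\!\!\int_U|\theta(t,X_t,u)|^2\,\mathrm du\,\mathrm dt.
\end{aligned}\tag{2.3}$$

**Definition 2.1.** A *learning algorithm* $\mathsf A$ with $K$ episodes in model $\nu\in\{n,\infty\}$ proceeds as follows. For $k=1,\dots,K$, it selects $\mathbf h_k\in\mathcal H$ and receives data with conditional law $P^\nu_{b,\mathbf h_k}$. It then returns an output in some Polish space. All choices are measurable functions of the previous data and of an independent random seed. We write $\mathcal L_b(\mathsf A)$ for the joint law of the policies and the output.

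The output may be, for example, a learned policy, an estimated value function, or the entire data set.

### 2.3. Transfer theorem and its optimality

Define
$$r_n:=n^{-1/(d+2)}\quad\text{if }d\ge2,\qquad r_n:=n^{-1/3}(\log(\mathrm en))^{1/6}\quad\text{if }d=1.$$

**Theorem 2.2.** *There are Markov kernels $T_n$ from $\Omega^n$ to $\Omega^\infty$ and $T_n'$ from $\Omega^\infty$ to $\Omega^n$, depending only on $n,m,d$, such that for all $b\in\mathcal B_s$ and $\mathbf h\in\mathcal H$,*
$$H\big(P^n_{b,\mathbf h}T_n,P^\infty_{b,\mathbf h}\big)+H\big(P^\infty_{b,\mathbf h}T'_n,P^n_{b,\mathbf h}\big)\le Cr_n^s.\tag{2.4}$$
*Consequently, for every learning algorithm $\mathsf A$ with $K$ episodes in either model, there is a learning algorithm $\mathsf A'$ with $K$ episodes in the other model such that*
$$\sup_{b\in\mathcal B_s}\mathrm{TV}\big(\mathcal L_b(\mathsf A),\mathcal L_b(\mathsf A')\big)\le C\sqrt K\,r_n^s.\tag{2.5}$$

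In particular, for every loss function with values in $[0,1]$, the Bayes and minimax risks in the two models differ by at most $C\sqrt K\,r_n^s$.

A lower bound requires policies that explore. Let $\mathcal H_0$ consist of those $\mathbf h\in\mathcal H$ for which $\mathbf h(t,x,\xi_1)$ has a Lebesgue density bounded by $\Gamma$, for every $(t,x)$. Given deterministic policies $\mathbf h_1,\dots,\mathbf h_K\in\mathcal H_0$, which may all be equal, consider the experiments
$$\mathcal E^\nu:=\Big(\bigotimes_{k=1}^KP^\nu_{b,\mathbf h_k}\Big)_{b\in\mathcal B_s},\qquad\nu\in\{n,\infty\}.$$
The *deficiency* of $\mathcal E=(P_b)$ with respect to $\mathcal F=(Q_b)$ is
$$\delta(\mathcal E,\mathcal F):=\inf_T\sup_b\mathrm{TV}(P_bT,Q_b),$$
where $T$ runs through all Markov kernels. Two sequences of experiments are *asymptotically equivalent* if both deficiencies tend to zero.

**Theorem 2.3.** *Let $\mathbf h_1,\dots,\mathbf h_K\in\mathcal H_0$.*

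1. *For all $n,K\in\mathbb N$, both $\delta(\mathcal E^n,\mathcal E^\infty)$ and $\delta(\mathcal E^\infty,\mathcal E^n)$ are at least*
$$c\min\big\{1,\ \sqrt K\,n^{-s/(d+2)},\ \sqrt K\,(Kn)^{-s/(d+m+2)}\big\}.\tag{2.6}$$
2. *If $2s\le m$ and $\sqrt K\,n^{-s/(d+2)}\to\infty$ along a sequence of pairs $(n,K)$, then both deficiencies tend to $1$.*

**Corollary 2.4.** *Suppose that $2s\le m$, which is automatic for $m\ge2$. If $d\ge2$, then*
$$\delta(\mathcal E^n,\mathcal E^\infty)\asymp\delta(\mathcal E^\infty,\mathcal E^n)\asymp\min\big\{1,\sqrt K\,n^{-s/(d+2)}\big\},$$
*and the experiments are asymptotically equivalent if and only if $n/K^{(d+2)/(2s)}\to\infty$. If $d=1$, the same bounds hold with an additional factor $(\log(\mathrm en))^{s/6}$ in the upper bound.*

*Proof.* The upper bound follows from (2.4) by taking product kernels. In (2.6), the third term is at least the second if $K\le n^{m/(d+2)}$. Otherwise it is at least $K^{1/2-s/m}\ge1$. ∎

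The exponent has a simple interpretation. Features of the drift at spatial scale $\rho$ have height $\rho^s$, so they matter statistically when $K\rho^{2s}$ is of order one. The state stays in a region of diameter $\rho$ for a time of order $\rho^2$. During this time the real agent makes $n\rho^2$ draws, while the limit agent sees $\rho^{-d}$ distinguishable actions. These numbers balance at the threshold. The condition $2s\le m$ ensures that a typical region is visited by only a bounded number of episodes.

The following extensions are proved in Appendix B.

**Proposition 2.5.**

1. *The assertions of Theorem 2.3 on $\delta(\mathcal E^n,\mathcal E^\infty)$ remain valid if, in $\mathcal E^n$, the policy for each episode is chosen from $\mathcal H$, and each $\xi_i$ from $U$, by arbitrary non-anticipating rules.*
2. *For the policies $\mathbf h_k(t,x,u)=u+2ke_1$, the third term in (2.6) can be omitted for all $m$ and $s$.*
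3. *If $d\ge3$, Theorems 2.2 and 2.3 remain valid when $(U,\mathrm du)$ is replaced by $\mathbb R^d$ with the standard Gaussian measure.*

Part (3) covers Gaussian policies with a Lipschitz mean and a constant, nondegenerate covariance.

### 2.4. Comparison to the exploratory SDE of [WZZ20]

For uncontrolled volatility, the white noise enters (2.2) only through the Brownian motion $M(\cdot,U)$. It is nevertheless needed to describe the data.

**Example 2.6.** Let $a=I_m$, $\mathbf h(t,x,u)=u$, and $b_\pm(t,x,y)=\pm(2\pi)^{-1}\sin(2\pi y^{(1)})e_1$. For both signs, the solution of the exploratory SDE is a Brownian motion, so no number of its trajectories reveals the sign. In contrast,
$$\int_0^1\sin(2\pi\xi^{n,(1)}_t)\,\mathrm dX^{n,(1)}_t\longrightarrow\mathcal N\Big(\pm\frac1{4\pi},\frac12\Big)\quad\text{in law}.$$
The limit is the law of $\int\sin(2\pi u^{(1)})\,Z^{(1)}(\mathrm dt,\mathrm du)$.

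### 2.5. Outlook: Remaining cases

Two gaps remain within our setting. We do not know whether the logarithm for $d=1$ can be removed. For $m=1$, $s>1/2$ and a policy which is repeated in every episode, the necessary condition from (2.6) is weaker than our sufficient condition. Jumps and policy updates within an episode are not treated here.

## 3. Proof of Theorem 2.2

### 3.1. Preliminaries

It suffices to construct a coupling $\mathbb Q$ of $P^n_0$ and $P^\infty_0$, depending only on $n,m,d$, under which
$$\|\log\Lambda^n-\log\Lambda^\infty\|_4\le Cr_n^s\qquad\text{for all }b\in\mathcal B_s,\ \mathbf h\in\mathcal H.\tag{3.1}$$
Indeed, $\|\Lambda^n\|_2+\|\Lambda^\infty\|_2\le C$, because $\theta$ is bounded. The inequality $(\mathrm e^{x/2}-\mathrm e^{y/2})^2\le\frac14(x-y)^2(\mathrm e^x+\mathrm e^y)$ and the Cauchy–Schwarz inequality then give
$$H(\Lambda^n\mathbb Q,\Lambda^\infty\mathbb Q)\le Cr_n^s.$$
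Let $T_n$ and $T'_n$ be the two disintegrations of $\mathbb Q$. The marginals of $\Lambda^n\mathbb Q$ are $P^n_{b,\mathbf h}$ and $P^n_{b,\mathbf h}T_n$. Those of $\Lambda^\infty\mathbb Q$ are $P^\infty_{b,\mathbf h}T'_n$ and $P^\infty_{b,\mathbf h}$. This proves (2.4).

To obtain $\mathsf A'$, pass each episode through the appropriate kernel before handing it to $\mathsf A$. Given the seed of $\mathsf A$ and the previous inputs, the law of the next input changes by at most $\varepsilon:=\min\{Cr_n^s,\sqrt2\}$ in Hellinger distance. Integrating out the inputs in reverse order shows that the affinity $1-H^2/2$ of the two joint laws is at least
$$(1-\varepsilon^2/2)^K\ge1-K\varepsilon^2/2.$$
This gives (2.5).

We will use the following estimate, whose proof is in Appendix A.

**Lemma 3.1.** *Let $D,R_1,R_2\in L^4$ be real random variables such that*
$$\mathbb E[D\phi(D)-\phi'(D)]=\mathbb E[R_1\phi(D)+R_2\phi'(D)]\qquad\text{for all }\phi\in C_c^\infty(\mathbb R).$$
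*Then $\mathcal W_4(\operatorname{Law}(D),\mathcal N(0,1))\le\|R_1\|_4+3^{1/4}\|R_2\|_4$.*

### 3.2. Coupling on one block

Let $\xi_1,\dots,\xi_L$ be uniform on $U$ and let $g_1,\dots,g_L$ be standard Gaussian in $\mathbb R^m$, all independent. Consider a partition of $U$ into $J\le L$ cells of equal volume. For a cell $E$, put
$$\lambda:=L/J,\qquad N_E:=\sum_{i=1}^L\mathbf 1_E(\xi_i),\qquad\eta_E:=\frac{N_E}{\lambda}-1,\qquad Y_E:=\frac1{\sqrt\lambda}\sum_{i=1}^L\mathbf 1_E(\xi_i)g_i.$$
Given $N=(N_E)_E$, the law of $Y=(Y_E)_E$ is
$$Q_N:=\bigotimes_E\mathcal N\big(0,(N_E/\lambda)I_m\big).$$
Since $\lambda\ge1$, binomial moment bounds give $\|\eta_E\|_q\le C_q\lambda^{-1/2}$ for every finite $q$. The part of this fluctuation which is visible from $Y$ is smaller.

**Lemma 3.2.** *For every cell $E$, we have $\|\mathbb E[\eta_E\mid Y]\|_8\le C/\lambda$.*

*Proof.* We may assume $\lambda\ge20$. By duality, it suffices to bound $|\mathbb E[\eta_EF(Y)]|$ for bounded measurable $F$ with $\|F(Y)\|_{8/7}\le1$. Put $\varphi(N):=\int F\,\mathrm dQ_N$.

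Let $N^*$ be the count vector obtained by moving $\xi_1$ into $E$. Exchangeability of the draws gives the size-bias identity
$$\mathbb E[(N_E/\lambda)\Psi(N)]=\mathbb E[\Psi(N^*)]\tag{3.2}$$
for every function $\Psi$. Hence $\mathbb E[\eta_EF(Y)]=\mathbb E[\varphi(N^*)-\varphi(N)]$.

Let $\mathcal O$ be the event that both $E$ and the cell of $\xi_1$ contain at least $\lambda/2$ points. The count in the cell of $\xi_1$ stochastically dominates $\operatorname{Bin}(L,1/J)$. Chernoff's bound therefore yields $\mathbb P(\mathcal O^c)\le2\mathrm e^{-\lambda/8}$.

On $\mathcal O$, the measure $Q_{N^*}$ arises from $Q_N$ by multiplying at most $2m$ variances by factors in $[1-2/\lambda,1+2/\lambda]$. For $|h|\le1/10$, the density of $\mathcal N(0,1+h)$ relative to $\mathcal N(0,1)$ differs from $1$ by at most $C|h|$ in $L^8(\mathcal N(0,1))$. Thus, by Hölder's inequality,
$$\mathbb E\big[|\varphi(N^*)-\varphi(N)|\mathbf 1_{\mathcal O}\big]\le\frac C\lambda\,\mathbb E\big[\|F\|_{L^{8/7}(Q_N)}\big]\le\frac C\lambda.$$
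Moreover, $\|\varphi(N)\|_{8/7}\le1$, and (3.2) implies
$$\mathbb E\big[|\varphi(N^*)|^{16/15}\big]=\mathbb E\big[(N_E/\lambda)|\varphi(N)|^{16/15}\big]\le\|N_E/\lambda\|_{15}\le C.$$
The contribution of $\mathcal O^c$ is consequently at most $C\,\mathbb P(\mathcal O^c)^{1/16}\le C/\lambda$. ∎

For $f\colon U\to\mathbb R$, define
$$S(f):=\frac1{\sqrt L}\sum_{i=1}^Lf(\xi_i)g_i.$$
Let $\omega_L:=L^{-1/d}$ if $d\ge2$, and $\omega_L:=L^{-1}\sqrt{\log(\mathrm eL)}$ if $d=1$.

**Proposition 3.3.** *On an extension of the probability space, there is a vector $G$ of $m$ independent isonormal processes on $L^2(U)$ such that, for every $\alpha\in(0,1]$ and every $\alpha$-Hölder function $f$,*
$$\|S(f)-G(f)\|_4\le C_\alpha[f]_\alpha\,\omega_L^\alpha.$$

*Proof.* ***Step 1.*** Bisect $U$ repeatedly, cycling through the coordinate directions. Level $j$ consists of $2^j$ boxes of diameter at most $C2^{-j/d}$. For a box $I$ with children $I_-,I_+$, let $\chi_I:=|I|^{-1/2}(\mathbf 1_{I_-}-\mathbf 1_{I_+})$. Together with the constant $1$, these Haar functions form an orthonormal basis of $L^2(U)$.

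Put $j_*:=\lfloor\log_2L\rfloor$ and $D_I:=S(\chi_I)$. Set $G(1):=S(1)$, which is standard Gaussian. Then go through the boxes of levels $j<j_*$, level by level, and through the $m$ coordinates of each $D_I$.

Let $D$ be the current coordinate, and let $\mathcal P$ be generated by $S(1)$ and all earlier coordinates. Define the corresponding coordinate of $G_I=G(\chi_I)$ by the monotone coupling of $\operatorname{Law}(D\mid\mathcal P)$ with $\mathcal N(0,1)$, using a fresh uniform variable to split atoms. This coordinate is standard Gaussian conditionally on $\mathcal P$ and on the earlier uniforms.

For levels $j\ge j_*$, take fresh independent standard Gaussian vectors. All Haar coefficients of $G$ are then independent and standard Gaussian, so $G$ has the required law.

***Step 2.*** We claim that, for a box $I$ of level $j<j_*$,
$$\|D_I-G_I\|_4\le C2^j/L.\tag{3.3}$$
Use the notation of Lemma 3.2 for the partition of level $j+1$, so that $\lambda=L2^{-j-1}\ge1$. Abbreviate the indices $I_\pm$ by $\pm$. For the $l$-th coordinate, write
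$$D=\frac{Y_-^{(l)}-Y_+^{(l)}}{\sqrt2},\qquad\Sigma:=\frac{Y_-^{(l)}+Y_+^{(l)}}{\sqrt2}.$$
Let $\mathcal Q$ be generated by $\Sigma$ and all entries of $Y$ other than $Y_\pm^{(l)}$. Then $\mathcal P\subseteq\mathcal Q\subseteq\sigma(Y)$. Given $N$ and $\mathcal Q$, the variable $D$ is Gaussian with mean $\kappa\Sigma$ and variance $v$, where
$$\kappa=\frac{N_--N_+}{N_-+N_+},\qquad v=\frac{2N_-N_+}{\lambda(N_-+N_+)}.$$
Both are set to zero if $N_-+N_+=0$. Gaussian integration by parts, followed by conditioning on $Y$ and on $\mathcal P$, gives
$$\mathbb E[D\phi(D)-\phi'(D)\mid\mathcal P]=\mathbb E[R_1\phi(D)+R_2\phi'(D)\mid\mathcal P]$$
with $R_1:=\Sigma\,\mathbb E[\kappa\mid Y]$ and $R_2:=\mathbb E[v-1\mid Y]$.

We have
$$\Big|\kappa-\frac{\eta_--\eta_+}2\Big|+\Big|v-1-\frac{\eta_-+\eta_+}2\Big|\le C(\eta_-^2+\eta_+^2).$$
If $|\eta_-|,|\eta_+|\le1/2$, this is Taylor's formula. Otherwise it follows from $|\kappa|\le1$ and $0\le v\le1+(\eta_-+\eta_+)/2$.

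The right-hand side has $L^8$-norm at most $C/\lambda$. By Lemma 3.2, so do the conditional expectations of the linear terms. Since $\|\Sigma\|_8\le C$, we obtain $\|R_1\|_4+\|R_2\|_4\le C/\lambda$. Now apply Lemma 3.1 conditionally on $\mathcal P$. The monotone coupling attains $\mathcal W_4$, which proves (3.3).

***Step 3.*** Exchanging $Y_-$ and $Y_+$ preserves the law of $Y$, fixes $S(1)$ and the coefficients of all earlier boxes, and changes the sign of $D_I$. Hence $D_I$ is centered given these variables and the earlier uniforms. By Step 1, the same is true of $G_I$. The vectors $D_I-G_I$ are therefore martingale differences.

Let $f_j$ be the average of $f$ over the boxes of level $j$. Then $\sup|f-f_j|\le C[f]_\alpha2^{-j\alpha/d}$. The squared Haar coefficients of level $j$ sum to at most $\|f-f_j\|_{L^2(U)}^2$. By (1.1) and (3.3),
$$\|S(f_{j_*})-G(f_{j_*})\|_4^2\le C[f]_\alpha^2\sum_{j<j_*}2^{-2j\alpha/d}\,\frac{4^j}{L^2}.$$
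The sum is at most $C_\alpha L^{-2\alpha/d}$ if $\alpha<d$, and at most $CL^{-2}\log(\mathrm eL)$ if $\alpha=d=1$.

Finally, $G(f-f_{j_*})$ is Gaussian, and $S(f-f_{j_*})$ is Gaussian given the draws. Both have $L^4$-norm at most $C\sup|f-f_{j_*}|\le C[f]_\alpha L^{-\alpha/d}$. ∎

### 3.3. Proof of assertion (3.1)

***Step 1.*** Write $r:=r_n$ and $L:=\lceil nr^2\rceil\le n$. Group the $n$ grid intervals into consecutive blocks $(T_k,T_{k+1}]$, each consisting of $L_k\in[L,2L]$ intervals. With $\tau_k:=T_{k+1}-T_k$, the definition of $r_n$ gives
$$\sqrt{\tau_k}+\omega_{L_k}\le Cr.$$
On each block, apply Proposition 3.3 with $g_i=\sqrt n\,(B_{i/n}-B_{(i-1)/n})$ to obtain a pair $(S_k,G_k)$. Then
$$\int_{T_k}^{T_{k+1}}f(\xi^n_t)\,\mathrm dB_t=\sqrt{\tau_k}\,S_k(f).$$
Draw $M$ on $(T_k,T_{k+1}]\times U$ from the conditional law of white noise given
$$\int_{T_k}^{T_{k+1}}\!\!\int_Uf(u)\,M(\mathrm dt,\mathrm du)=\sqrt{\tau_k}\,G_k(f)$$
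for all $f$ in the Haar basis. Carry out these constructions independently on the different blocks. Then $M$ is a white noise, and we let $\mathbb Q$ be the joint law of $(B,\xi^n)$ and $M$.

Under $\mathbb Q$, the processes $X^n$ and $X$ in (2.3) are the strong solutions of (2.1) and (2.2) with zero drift. Let $\mathcal G_k$ be generated by all variables of the blocks preceding $T_k$. The later blocks are independent of $\mathcal G_k$. After time $T_k$, we may therefore use stochastic calculus for each of the two noises separately, in its own filtration enlarged by $\mathcal G_k$.

***Step 2.*** Put $\beta_k:=\|X^n_{T_k}-X_{T_k}\|_4$. For $(F,\alpha)=(a_{\mathbf h},1)$ or $(F,\alpha)=(\theta^{\mathsf T},s)$, define
$$\delta_k(F):=\int_{T_k}^{T_{k+1}}F(t,X^n_t,\xi^n_t)\,\mathrm dB_t-\int_{T_k}^{T_{k+1}}\!\!\int_UF(t,X_t,u)\,M(\mathrm dt,\mathrm du).$$
This variable is $\mathcal G_{k+1}$-measurable and centered given $\mathcal G_k$. We claim that
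$$\|\delta_k(F)\|_4\le C\sqrt{\tau_k}\,(r+\beta_k)^\alpha.\tag{3.4}$$
For $t$ in the block, boundedness of $a$ gives
$$\|X_t-X_{T_k}\|_4\le Cr,\qquad\|X^n_t-X_{T_k}\|_4\le Cr+\beta_k.$$
Replace both integrands by the $\mathcal G_k$-measurable function $f_k:=F(T_k,X_{T_k},\cdot)$. By the BDG inequality, the resulting error is bounded by the right-hand side of (3.4). What remains is $\sqrt{\tau_k}\,(S_k(f_k)-G_k(f_k))$. Proposition 3.3, applied entrywise and conditionally on $\mathcal G_k$, bounds its $L^4$-norm by $C\sqrt{\tau_k}\,r^\alpha$. This proves (3.4).

***Step 3.*** For $F=a_{\mathbf h}$, (1.1) and (3.4) yield
$$\beta_k^2\le C\sum_{j<k}\tau_j(r^2+\beta_j^2).$$
Thus $\beta_k\le Cr$ by the discrete Gronwall inequality. Taking $F=\theta^{\mathsf T}$, we conclude that the stochastic integrals in (2.3) differ by at most $Cr^s$ in $L^4$.

In the Lebesgue integrals of (2.3), replace $|\theta|^2$ on block $k$ by $q_k:=|\theta(T_k,X_{T_k},\cdot)|^2$. This costs at most $Cr^s$ in $L^4$. The remaining difference is
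$$\sum_k\frac1n\sum_{i\text{ in block }k}\Big(q_k(\xi_i)-\int_Uq_k(u)\,\mathrm du\Big).$$
Given $\mathcal G_k$, the terms of the inner sum are independent, bounded and centered. By (1.1), the $L^4$-norm of the whole expression is at most $Cn^{-1/2}\le Cr^s$. This proves (3.1), and with it Theorem 2.2. ∎

## 4. Proof of Theorem 2.3

### 4.1. Preliminaries

Fix $\nu\in\{n,\infty\}$ and let $\nu'$ be the other model. To bound $\delta(\mathcal E^{\nu'},\mathcal E^\nu)$ from below, we construct Bayes problems which are easier in model $\nu$. In either model, $\mathbb P_0$ and $\mathbb E_0$ refer to $K$ episodes with $b=0$. All $L^q$-norms in this section are taken under $\mathbb P_0$.

Fix a nonzero Lipschitz function $\psi\colon\mathbb R^{1+m+d}\to[0,1]$ supported in the open unit cube. For a scale $\rho\in(0,1]$ and a shift $\zeta\in[0,1]^{1+m+d}$, let
$$\psi_j(t,x,y):=(2t-1)^+\,\psi\big((t/\rho^2,x/\rho,y/\rho)-j-\zeta\big),\qquad j\in\mathbb Z^{1+m+d}.$$
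These functions have disjoint supports. From the data of episode $k$, define $A^k_j$ as
$$\int_0^1(\psi_j)_{\mathbf h_k}(t,X^n_t,\xi^n_t)\,\mathrm dW^{n,(1)}_t\qquad\text{or}\qquad\int_0^1\!\!\int_U(\psi_j)_{\mathbf h_k}(t,X_t,u)\,W^{(1)}(\mathrm dt,\mathrm du),$$
according to the model. Let $V_j^k$ be the corresponding quadratic variation, and set $A_j:=\sum_kA^k_j$ and $V_j:=\sum_kV^k_j$. In both models,
$$V^k_j\le\rho^2,\qquad\sum_jV^k_j\le1.\tag{4.1}$$

The average of $\sum_j\psi_j(t,x,y)^2$ over $\zeta$ equals $((2t-1)^+)^2\int\psi^2$. Hence there are a shift $\zeta$ and a finite index set $\mathcal J$ such that the vector $A:=(A_j)_{j\in\mathcal J}$ satisfies
$$\mathbb E_0|A|_2^2\ge2c_1K\quad\text{in model }\nu,\tag{4.2}$$
where $c_1>0$ depends only on $\psi$. We use this choice of $\zeta$ and $\mathcal J$ in both models.

Put $\epsilon:=c_0\rho^s$ and $\mu:=\epsilon\sqrt K$, and consider the drifts
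$$b_\sigma:=\epsilon\sum_{j\in\mathcal J}\sigma_j\psi_j\,ae_1,\qquad\sigma\in\{-1,1\}^{\mathcal J}.$$
The increments of $\sum_j\sigma_j\psi_j\,ae_1$ are bounded by $C\min\{1,\operatorname{dist}(z,z')/\rho\}$. Thus $b_\sigma\in\mathcal B_s$ for a sufficiently small constant $c_0\in(0,1]$. By (2.3), the likelihood ratio of $b_\sigma$ is
$$\Lambda_\sigma=\prod_{j\in\mathcal J}\exp\big(\epsilon\sigma_jA_j-\epsilon^2V_j/2\big).$$

Give $\sigma$ the uniform prior, and let $\bar{\mathbb P}$ be the joint law of $\sigma$ and the data. Given the data, the signs are independent with means
$$q_j:=\tanh(\epsilon A_j).$$
By (4.1), both $\mathbb E_0\Lambda_\sigma^2$ and $\mathbb E_0\Lambda_\sigma^{-1}$ are at most $\mathrm e^{\mu^2}$. For statistics $F$ and events $E$ determined by the data, the Cauchy–Schwarz inequality therefore gives
$$\bar{\mathbb E}|F|\le\mathrm e^{\mu^2/2}\|F\|_2,\qquad\bar{\mathbb P}(E)\ge\mathrm e^{-\mu^2}\mathbb P_0(E)^2.\tag{4.3}$$

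### 4.2. Moment estimates

Set
$$R_n:=K(n+\rho^{-2}),\qquad R_\infty:=\frac{K\rho^{-d-2}}{1+K\rho^m}.$$
The next lemma expresses that $A$ is carried by at most about $R_n$ coordinates on the grid, and is spread over at least about $R_\infty$ coordinates in the limit.

**Lemma 4.1.**

1. *In both models, $\mathbb E_0|A|_2^2\le K$, $\operatorname{Var}_0(|A|_2^2)\le C(K+K^2\rho^2)$, and $\mathbb E_0|A|_4^4\le CK^2\rho^2$.*
2. *In model $\infty$, we have $\big\||A|_4\big\|_2\le C\sqrt K\,R_\infty^{-1/4}$.*
3. *In model $n$, we have $\big\||A|_{4/3}\big\|_2\le C\sqrt K\,R_n^{1/4}$.*

*Proof.* (1) The first bound follows from Itô's isometry and (4.1). The vectors $A^k:=(A^k_j)_{j\in\mathcal J}$ are independent and centered, and each has uncorrelated coordinates. The BDG inequality, whose constant does not depend on the dimension, gives $\mathbb E_0|A^k|_2^4\le C$. In the decomposition
$$|A|_2^2=\sum_k|A^k|_2^2+2\sum_{k<l}A^k\cdot A^l,$$
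the first sum thus has variance at most $CK$. The terms of the second sum are orthogonal, and
$$\mathbb E_0(A^k\cdot A^l)^2=\sum_j\mathbb E_0V^k_j\;\mathbb E_0V^l_j\le\rho^2.$$
This gives the variance bound. Finally, by the BDG inequality and (4.1),
$$\mathbb E_0|A|_4^4\le C\sum_j\mathbb E_0V_j^2\le CK^2\rho^2.\tag{4.4}$$

(2) Since the action densities are bounded, $V_j^k\le\Gamma\rho^{d+2}$. Under $\mathbb P_0$, the state is a driftless diffusion with covariance $\int_U(aa^{\mathsf T})_{\mathbf h_k}\,\mathrm du$. This covariance is bounded, uniformly elliptic and Hölder continuous. By the Gaussian bound for the fundamental solution [Fr75, Chapter 6, Sections 4–5], $X_t$ has a density bounded by $Ct^{-m/2}$. As $\psi_j$ vanishes for $t\le1/2$, it follows that $\mathbb E_0V_j^k\le C\rho^{d+2+m}$. By independence and (4.1),
$$\sum_j\mathbb E_0V_j^2=\sum_{k,j}\mathbb E_0(V^k_j)^2+\sum_{k\ne l}\sum_j\mathbb E_0V^k_j\;\mathbb E_0V^l_j\le CK\rho^{d+2}(1+K\rho^m).\tag{4.5}$$
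The right-hand side equals $CK^2/R_\infty$. The claim follows from the first inequality in (4.4).

(3) Cut $[0,1]$ at the grid points and at the times $t$ with $t/\rho^2-\zeta^{(1)}\in\mathbb Z$. This produces at most $2(n+\rho^{-2})$ intervals, each of length at most $\rho^2$.

Fix an episode and one such interval $I$. Condition on the past at the left endpoint of $I$, including the draw in force on $I$. Since $a$ is bounded and $\mathbf h_k$ is Lipschitz, the oscillation over $I$ of
$$t\mapsto\big(X^n_t,\mathbf h_k(t,X^n_t,\xi^n_t)\big)$$
has conditional $q$-th moment at most $C_q\rho^q$, for every $q$.

Label the state-action cells of side $\rho$ by $i\in\mathbb Z^{m+d}$, relative to the cell in which this process starts. Reaching cell $i$ requires an oscillation of at least $(|i|_\infty-1)\rho$. This has conditional probability at most $C(1+|i|)^{-2(m+d+1)}$. By Itô's isometry, the stochastic integral over $I$ of the bump in cell $i$ has $L^2$-norm at most $C\sqrt{|I|}\,(1+|i|)^{-m-d-1}$. Summing over cells, intervals and episodes gives
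$$\big\||A|_1\big\|_2\le CK\sum_I\sqrt{|I|}\le CK\sqrt{n+\rho^{-2}}=C\sqrt{KR_n}.$$
The claim follows from $|A|_{4/3}^2\le|A|_1|A|_2$ and $\mathbb E_0|A|_2^2\le K$. ∎

### 4.3. Comparison of Bayes payoffs

***Step 1.*** Introduce the dual norms
$$\mathsf p_\infty(w):=(R_nR_\infty)^{1/8}|w|_4,\qquad\mathsf p_n(w):=(R_nR_\infty)^{-1/8}|w|_{4/3},$$
and set $\eta:=(R_n/R_\infty)^{1/8}$. Explicitly,
$$\eta^8=(n\rho^{d+2}+\rho^d)(1+K\rho^m).\tag{4.6}$$
Parts (2) and (3) of Lemma 4.1 now take the same form:
$$\|\mathsf p_\iota(A)\|_2\le C\eta\sqrt K\quad\text{in model }\iota\in\{n,\infty\}.\tag{4.7}$$
The agent has to choose a vector from the decision set
$$\mathcal D:=\{w\in\mathbb R^{\mathcal J}:|w|_2\le1,\ \mathsf p_\nu(w)\le1\}.$$

In model $\nu'$, every randomized decision satisfies $\sum_j|w_jq_j|\le\epsilon\,\mathsf p_{\nu'}(A)$ by Hölder's inequality. Hence (4.3) and (4.7) give
$$\bar{\mathbb E}\sum_j|w_jq_j|\le C\mathrm e^{\mu^2/2}\eta\mu.\tag{4.8}$$

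In model $\nu$, consider the event
$$\mathcal O:=\big\{|A|_2^2\ge c_1K,\ \ \mathsf p_\nu(A)^2\le c_1K,\ \ \epsilon|A|_\infty\le1\big\}.$$
On $\mathcal O$, the vector $w^*:=A/|A|_2$ belongs to $\mathcal D$. It satisfies $w_j^*q_j\ge0$ for all $j$, and
$$w^*\cdot q\ge\tanh(1)\,\epsilon|A|_2\ge c_2\mu\tag{4.9}$$
for a constant $c_2\in(0,1/2]$.

We bound the probability of the first condition in $\mathcal O$ by the inequalities of Paley–Zygmund and of Chebyshev, using (4.2) and Lemma 4.1(1). For the other two conditions we use Markov's inequality with (4.7) and (4.4). This yields
$$\mathbb P_0(\mathcal O)\ge\max\big\{c,\ 1-C(K^{-1}+\rho^2)\big\}-C\eta^2-C\mu^4\rho^2.\tag{4.10}$$

***Step 2.*** We prove part (1). For a small $\kappa_0\in(0,1)$, take
$$\rho:=\kappa_0\min\big\{K^{-1/(2s)},\ n^{-1/(d+2)},\ (Kn)^{-1/(d+m+2)}\big\}.$$
Then $\mu\le1$, and $\mu$ is $c_0\kappa_0^s$ times the minimum in (2.6). Since $d+m\ge2s$, (4.6) gives $\eta^8\le3\kappa_0+\kappa_0^{2s}$. By (4.10) and (4.3), we have $\bar{\mathbb P}(\mathcal O)\ge c$ for all sufficiently small $\kappa_0$, with $c$ independent of $\kappa_0$.

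Use the payoff $\sin(w\cdot\sigma)$. Its posterior mean is
$$\operatorname{Im}\prod_j(\cos w_j+\mathrm iq_j\sin w_j)=\varpi\,\sin\Big(\sum_j\arctan(q_j\tan w_j)\Big),$$
where the modulus $\varpi$ of the product satisfies $\mathrm e^{-1}\le\prod_j\cos w_j\le\varpi\le1$. For $|q_j|,|w_j|\le1$,
$$|q_jw_j|\le|\arctan(q_j\tan w_j)|\le2|q_jw_j|.$$
By (4.8), no decision rule in model $\nu'$ has expected payoff above $C\eta\mu$.

In model $\nu$, choose $w=0$ outside $\mathcal O$. On $\mathcal O$, scale $w^*$ down so that $w\cdot q=c_2\mu$, which is possible by (4.9). The argument of the sine then lies in $[c_2\mu,2c_2\mu]\subseteq[0,1]$. Hence the expected payoff is at least $c\mu$.

A Markov kernel from model $\nu'$ to model $\nu$ turns this rule into a randomized rule in model $\nu'$. The expected payoff changes by at most twice the maximal total variation error. Therefore
$$2\,\delta(\mathcal E^{\nu'},\mathcal E^\nu)\ge(c-C\eta)\mu.$$
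Fixing $\kappa_0$ sufficiently small proves (2.6).

***Step 3.*** We prove part (2). Fix $\mu>0$ and define $\rho$ by $c_0\rho^s\sqrt K=\mu$. Along the given sequence, $K\to\infty$, $\rho\to0$ and $n\rho^{d+2}\to0$. Moreover, $K\rho^m\le K\rho^{2s}$ stays bounded. Thus $\eta\to0$, and $\bar{\mathbb P}(\mathcal O)\to1$ by (4.10) and (4.3).

Now use the payoff $\mathbf 1\{w\cdot\sigma\ge c_2\mu/2\}$. For $w\in\mathcal D$, the posterior law of $w\cdot\sigma$ has mean $w\cdot q$ and variance at most one. By Chebyshev's inequality and (4.9), choosing $w^*$ on $\mathcal O$ yields an expected payoff of at least $1-4/(c_2\mu)^2-o(1)$ in model $\nu$. In model $\nu'$, (4.8) bounds the expected payoff of every rule by
$$\bar{\mathbb P}\big(|w\cdot q|>c_2\mu/4\big)+\frac{16}{(c_2\mu)^2}\le C\mathrm e^{\mu^2/2}\eta+\frac{16}{(c_2\mu)^2}.$$
Consequently,
$$\liminf\delta(\mathcal E^{\nu'},\mathcal E^\nu)\ge1-\frac{20}{(c_2\mu)^2}.$$
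Letting $\mu\to\infty$ completes the proof. ∎

## Appendix A. Proof of Lemma 3.1

We use the following consequence of [AGS08, Theorem 8.3.1]. If a narrowly continuous curve $(\pi_t)_{t\in[0,T]}$ of probability measures with finite fourth moments solves $\partial_t\pi_t+\partial_x(v_t\pi_t)=0$ in the sense of distributions, then
$$\mathcal W_4(\pi_0,\pi_T)\le\int_0^T\|v_t\|_{L^4(\pi_t)}\,\mathrm dt.$$

Let $G$ be standard Gaussian and independent of $(D,R_1,R_2)$. Put $D_t:=D\cos t+G\sin t$. For $f\in C_c^\infty(\mathbb R)$ and $0<t<\pi/2$, the hypothesis and Gaussian integration by parts give, respectively,
$$\mathbb E[Df'(D_t)]=\mathbb E[R_1f'(D_t)]+\cos t\;\mathbb E[(1+R_2)f''(D_t)],$$
$$\sin t\;\mathbb E[(1+R_2)f''(D_t)]=\mathbb E[(1+R_2)Gf'(D_t)].$$
It follows that
$$\frac{\mathrm d}{\mathrm dt}\mathbb E f(D_t)=-\mathbb E\big[(R_1\sin t+R_2G\cos t)f'(D_t)\big].$$
The laws of $D_t$ thus solve the continuity equation with
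$$v_t(x)=-\mathbb E[R_1\sin t+R_2G\cos t\mid D_t=x].$$
The $L^4$-norm of $v_t$ is at most $\|R_1\|_4\sin t+3^{1/4}\|R_2\|_4\cos t$. Integrating over $(0,\pi/2)$ proves the lemma. ∎

## Appendix B. Proof of Proposition 2.5

(1) Here $\nu'=n$, and the grid model enters Section 4 only through the form of the posterior and through (4.8). Non-anticipating rules which do not depend on $b$ leave the formula for $\Lambda_\sigma$ unchanged. Running the episodes one after another, we still obtain (4.1), (4.3) and $\mathbb E_0|A|_2^2\le K$. The proof of Lemma 4.1(3) conditions on the current policy and draw, and it uses neither their distribution nor independence between episodes. Hence (4.8) remains valid.

(2) The action ranges of different episodes have distance at least $1\ge\rho$, so no bump meets two of them. The sum over $k\ne l$ in (4.5) vanishes, and we may take $R_\infty=K\rho^{-d-2}$. The factor $1+K\rho^m$ disappears from (4.6). The third term in the choice of $\rho$ in Subsection 4.3 is then unnecessary.

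(3) Only Proposition 3.3 uses the geometry of $U$, and it is applied only to bounded functions. It suffices to prove it for the Gaussian measure $\gamma_d$ and for functions with $\sup|f|+[f]_\alpha\le1$. The construction of $G$, estimate (3.3) and the martingale property hold for any nested partitions into $2^j$ sets of equal mass. We choose these partitions as follows.

Divide $\mathbb R^d$ into successive centered shells $E_1,E_2,\dots$ with $\gamma_d(E_i)=2^{-i}$. The shell $E_i$ lies in a cube of side $C\sqrt i$. Order this cube along a Hilbert curve, which is $1/d$-Hölder and almost everywhere one-to-one. Level $j$ consists of the set $\bigcup_{i>j}E_i$ and, for each $i\le j$, of $2^{j-i}$ consecutive pieces of $E_i$ of equal mass.

A piece of $E_i$ whose parameter interval has length $\ell$ has diameter at most $C\sqrt i\,\ell^{1/d}$. Within each shell, these lengths sum to at most one. Let $I_j(u)$ be the cell of level $j$ containing $u$. Jensen's inequality and $d\ge3$ give
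$$\int\min\{1,\operatorname{diam}I_j(u)\}^2\,\gamma_d(\mathrm du)\le2^{-j}+C\sum_{i\le j}i\,2^{-i}\,2^{-2(j-i)/d}\le C2^{-2j/d}.$$
Hence $\|f-f_j\|_{L^2(\gamma_d)}\le C2^{-j\alpha/d}$, which is the bound required for the Haar sum in Step 3 of Proposition 3.3.

For the remainder $h:=f-f_{j_*}$, we have $|h|\le2$ and $\|h\|_{L^2(\gamma_d)}\le CL^{-\alpha/d}$. This bounds $\|G(h)\|_4$. Finally,
$$\|S(h)\|_4^4\le C\,\mathbb E\Big(\frac1L\sum_{i=1}^Lh(\xi_i)^2\Big)^2\le C\Big(\|h\|_{L^2(\gamma_d)}^4+\frac1L\|h\|_{L^2(\gamma_d)}^2\Big)\le CL^{-4\alpha/d}.\qquad∎$$
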